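\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Net}{\mathcal A_0}
\newcommand{\Os}{O^*}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Gaussian approximation for well-conditioned determinantal point processes with polynomially many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

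\begin{document}
\maketitle

\begin{abstract}
Consider $n$ independent samples from a determinantal point process on $N$ items whose marginal kernel is real symmetric with spectrum in $[\alpha,1-\alpha]$. We prove that this experiment is within Le Cam distance $CN^Cn^{-\gamma}$ of an explicit Gaussian shift experiment, where $C$ and $\gamma>0$ depend only on $\alpha$. No irreducibility, sparsity or lower bound on the Fisher information is assumed. A Berry--Esseen type coupling bound of the same form compares the maximum likelihood estimator over this class with the Gaussian least squares estimator. Conversely, for $\alpha\le1/8$, the exponent in the Le Cam bound cannot exceed $12\alpha$, and the degree of the polynomial sample size must be at least of order $1/\alpha$.
\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) were introduced by Macchi \cite{Mac} as a model of fermions, and they are now a standard model for diverse random subsets in machine learning \cite{KT}. A DPP on $N$ items is a distribution on $2^N$ subsets, described by an $N\times N$ kernel. In applications the sample size $n$ is far smaller than $2^N$. An asymptotic theory is therefore useful only if it takes effect when $n$ is polynomial in $N$.

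Brunel, Moitra, Rigollet and Urschel \cite{BMRU} proved that, for fixed $N$, the maximum likelihood estimator is asymptotically normal at irreducible kernels. They also found two obstacles to a uniform theory. The Fisher information is singular at reducible kernels, and its smallest eigenvalue can be exponentially small in $N$ even for a well-conditioned tridiagonal kernel. Hu and Shi \cite{HS} proved strong consistency and gave a Berry--Esseen bound of order $n^{-1/4}$, for an estimator whose marginal kernel has spectrum in a fixed interval $[\alpha,\beta]\subset(0,1)$. They describe their constant as depending on $\alpha,\beta$ and proportional to $N^2$. However, it also depends on the inverse Fisher information, and a normal approximation cannot be uniform over this class. Already for $N=2$, the asymptotic variance computed in \cite[Section 5]{HS} tends to infinity as the off-diagonal entry tends to zero, while the estimator stays bounded.

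This leaves open whether a spectral bound alone gives a Gaussian approximation whose error is polynomial in $N$. We show that it does, provided that the model is not linearized. We compare the sample with the observation
\begin{equation}\label{gauss}
Y_J=2\sqrt{n\,\PP_K(Z=J)}+\xi_J,\qquad J\subseteq[N],
\end{equation}
where the $\xi_J$ are independent standard normal variables. Throughout, the marginal kernel $K$ is real symmetric and $\alpha I\preceq K\preceq(1-\alpha)I$. Our results are as follows.
\begin{enumerate}
\item[(i)] The Le Cam distance between the sample and \eqref{gauss} is at most $CN^Cn^{-\gamma}$, where $C$ and $\gamma>0$ depend only on $\alpha$ (Theorem \ref{main}). Thus every estimator, test or confidence set in one experiment has a counterpart in the other with the same law, up to this error in total variation and uniformly in $K$.
\item[(ii)] The maximum likelihood estimator over this class can be coupled with the least squares estimator in \eqref{gauss}. Outside an event of probability $CN^Cn^{-\gamma}$, their Hellinger distance multiplied by $\sqrt n$ is at most $CN^Cn^{-\gamma}$. The same holds over any closed subclass containing the true kernel, and there is a similar bound for the likelihood ratio statistic (Theorem \ref{BE}).
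\item[(iii)] The exponents in (i) must depend on $\alpha$. For $\alpha\le1/8$ we have $\gamma\le12\alpha$, whichever Gaussian shift experiment is used. Moreover, the distance to \eqref{gauss} is at least $1/2$ when $n$ is large and $N\ge Cn^{24\alpha}\log n$ (Theorem \ref{lower}).
\end{enumerate}

To our knowledge, earlier results that are uniform over such a class control the size of the estimation error and not its distribution. Baraud \cite{Bar} obtains the Hellinger rate $N\sqrt{\log n/n}$ with no assumption on the kernel. The moment estimator of \cite{UBMR} is analyzed under conditions on the cycles and the nonzero entries of the kernel, and the normal limit in \cite{GL} is for a fixed kernel. The limit theory at singularities in \cite{Drt} is also pointwise. General likelihood theory in growing dimension \cite{Por,Spo} requires a nonsingular information matrix and moment bounds for the standardized score. Gaussian approximation of whole experiments goes back to Le Cam \cite{LC85,LC86}, and \eqref{gauss} is the discrete form of Nussbaum's white noise model \cite{Nus}. For multinomial experiments with $m$ cells of comparable probabilities, Carter \cite{Car} obtains the bound $O(m\log m/\sqrt n)$. Here $m=2^N$, and in our regime almost every cell is empty.

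The main step is a structure theorem (Theorem \ref{structure}). Consider all DPPs of the class in a small Hellinger ball. Outside a single set of very small probability, their log-likelihood ratios are uniformly small, and they are very close to a linear space of dimension polynomial in $N$. Taylor expansion in the kernel does not give this, because kernels in the ball may be far apart even after the signs of rows and columns are aligned.

To prove the structure theorem, we add noise to the sample so that its law becomes log-concave, apply dimension-free estimates for analytic functions, and remove the noise by analytic continuation. Smoothing a discrete measure into a log-concave one is a familiar device for spin systems; see \cite{BB}. The estimates for analytic functions follow the method of Nazarov, Sodin and Volberg \cite{NSV,NSV2}. The passage from local to global equivalence uses sample splitting as in \cite{Nus}. The lower bound adapts the idea of changing one sign on a long cycle from \cite{UBMR}.

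Section 2 fixes notation and collects the tools that we need. Section 3 proves the structure theorem. Section 4 deduces the asymptotic equivalence and the Berry--Esseen type theorem. Section 5 gives the lower bounds using block kernels, and Section 6 concludes.

\section{Preliminary}

A random subset $Z$ of $[N]=\{1,\dots,N\}$ is a DPP with marginal kernel $K$ if $\PP(J\subseteq Z)=\det K_J$ for all $J$. We encode $Z$ by $x\in\{\pm1\}^N$, with $x_i=1$ when $i\in Z$. Fix $\alpha\in(0,1/2)$. We use the parameter $A=2K-I$, which ranges over
\[
\cA=\{A\in\R^{N\times N}:\ A=A^T,\ \|A\|\le1-2\alpha\}.
\]
Here $\|\cdot\|$ is the operator norm. The Euclidean norm is written $|\cdot|$.

Let $D_\sigma$ be the diagonal matrix with diagonal $\sigma$, and put $q_A(\sigma)=\det(I+D_\sigma A)$. The formula $\PP(Z=J)=(-1)^{|\bar J|}\det(K-I_{\bar J})$, see \cite[Section 2]{HS}, says that the law $P_A$ of $x$ has mass function $p_A(x)=2^{-N}q_A(x)$. Since $q_A$ is affine in each variable,
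\begin{equation}\label{multi}
q_A(\sigma)=\sum_xp_A(x)\prod_{i=1}^N(1+x_i\sigma_i).
\end{equation}
We write $h(A,B)=|\sqrt{p_A}-\sqrt{p_B}|$ for the Hellinger distance. It satisfies $\|p_A-p_B\|_1\le2h(A,B)$.

Put $\rho=1/(1-\alpha)>1$ and $\mathbb D=\{\sigma\in\mathbb C^N:\max_i|\sigma_i|\le\rho\}$. Since $\rho(1-2\alpha)<1$, the symmetric matrix
\[
W^A(\sigma)=A(I+D_\sigma A)^{-1}=(I+AD_\sigma)^{-1}A
\]
is holomorphic near $\mathbb D$. On $\mathbb D$ its norm is at most a constant $w_0$ that depends only on $\alpha$. Differentiation gives
\begin{equation}\label{deriv}
\partial_i\log q_A=W^A_{ii},\qquad \partial_i\partial_j\log q_A=-(W^A_{ij})^2 .
\end{equation}

\begin{definition}
Let $\cP=(P_A)$ and $\mathcal Q=(Q_A)$ be two families of laws indexed by $\cA$. The deficiency of $\cP$ with respect to $\mathcal Q$ is $\inf_M\sup_Ad_{TV}(MP_A,Q_A)$, where $M$ runs over Markov kernels and $d_{TV}=\frac12\|\cdot\|_1$. The Le Cam distance $\Delta(\cP,\mathcal Q)$ is the larger of the two deficiencies.
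\end{definition}

The two experiments that we compare are
\[
\cP_n=\big(P_A^{\otimes n}\big)_{A\in\cA},\qquad
\cG_n=\big(\cN(2\sqrt n\sqrt{p_A},\,I_{2^N})\big)_{A\in\cA}.
\]
We use two standard lemmas. The second gives what is called a barycentric spanner in \cite{AK}.

\begin{lemma}\label{suff}
Let $(P_B)$ be a family of laws on a Polish space, $P$ a further law, and $S$ a statistic with values in $\R^k$. Suppose that for every $B$ there is a function $\lambda_B$ with $\|P_B-\lambda_B(S)P\|_1\le\eta$. Then the experiment of observing only $S$ is within Le Cam distance $\eta$ of $(P_B)$.
\end{lemma}

\begin{proof}
Compute $S$ and then resample from $P(\cdot\mid S)$. This operation is a contraction for $\|\cdot\|_1$ and fixes $\lambda_B(S)P$. Hence it moves $P_B$ by at most $2\eta$ in that norm.
\end{proof}

\begin{lemma}\label{span}
A bounded subset of a real vector space of dimension $k$ contains at most $k$ elements such that every element of the subset is a linear combination of them with coefficients in $[-2,2]$.
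\end{lemma}

\begin{proof}
In the span of the subset, choose a basis from the subset whose determinant has at least half the supremal absolute value. Then apply Cramer's rule.
\end{proof}

We also need two published results. The first is the localization lemma of Lov\'asz and Simonovits \cite{LS}, in the form stated in \cite{KLS}. The second is the geometric lemma of Nazarov, Sodin and Volberg \cite{NSV}.

\begin{theorem}\label{cited}
\begin{enumerate}
\item[(a)] Let $g_1,g_2$ be lower semicontinuous integrable functions on $\R^N$ with positive integrals. There are $y,z\in\R^N$ and an affine function $l\ge0$ on $[0,1]$ such that $\int_0^1l(t)^{N-1}g_i((1-t)y+tz)\,dt>0$ for $i=1,2$.
\item[(b)] Let $\mu$ be a probability measure with a log-concave density on a convex body $Q$. Let $F\subseteq Q$ be closed and let $\lambda>1$. Let $F_\lambda$ be the set of $y\in F$ such that every segment in $Q$ containing $y$ has at least the proportion $1-1/\lambda$ of its length in $F$. Then $\mu(F_\lambda)\le\mu(F)^\lambda$.
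\end{enumerate}
\end{theorem}

\section{Likelihood ratios of DPPs}

In this section the positive constants $C,c,\theta$ depend only on $\alpha$ and on the parameters $\Lambda,\kappa$ where these appear. They may change from line to line, and they never depend on $N$. We write $u\lesssim v$ for $u\le CN^Cv$.

\subsection{Propagation of smallness}

Let $\cH$ be the set of functions that are holomorphic near $\mathbb D$ and bounded by $1$ on $\mathbb D$. Our aim is to pass from the smallness of a product of two such functions to the smallness of one factor. This cannot be done on $\{\pm1\}^N$ alone, where $(1+x_1)(1-x_1)=0$. We therefore work first in the solid cube $Q=[-1,1]^N$. We begin with a form of the classical two-constants theorem.

\begin{lemma}\label{one}
Let $\Omega$ be a complex neighborhood of a compact interval $I$, and let $\kappa>0$. There is $\theta=\theta(\Omega,I,\kappa)\in(0,1]$ with the following property. If $g$ is holomorphic on $\Omega$, $|g|\le1$, and $|g|\le\eta<1$ on a subset of $I$ of measure at least $\kappa$, then $|g|\le\eta^\theta$ on $I$.
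\end{lemma}

\begin{proof}
Shrink $\Omega$ to a smooth bounded domain containing $I$, with Green function $G$. Let $F=\{t\in I:|g(t)|\le\eta\}$ and $U(z)=\int_FG(z,t)\,dt$. Then $U$ is continuous, harmonic off $F$, and zero on $\partial\Omega$. Moreover $U\le C_1$ on $\Omega$ and $U\ge c_1\kappa$ on $I$, where $C_1,c_1$ depend only on $\Omega$ and $I$. The maximum principle on $\Omega\setminus F$ gives $\log|g|\le(U/C_1)\log\eta$.
\end{proof}

If $y,z\in Q$, then $(1-t)y+tz\in\mathbb D$ for all complex $t$ within $(\rho-1)/2$ of $[0,1]$. Hence for every $\kappa\in(0,1)$ there is $\theta_\kappa\in(0,1]$ such that the following holds for all $\varphi\in\cH$ and $\eta\in(0,1)$:
\begin{equation}\label{segment}
\begin{gathered}
\text{if a segment in $Q$ contains a point where $|\varphi|>\eta^{\theta_\kappa}$,}\\
\text{then $|\varphi|>\eta$ on at least the proportion $1-\kappa$ of that segment.}
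\end{gathered}
\end{equation}

\begin{lemma}\label{product}
Let $\Lambda\ge1$. Let $\mu$ be a probability measure supported in $Q$ with a continuous log-concave density on $\R^N$. If $\varphi_1,\varphi_2\in\cH$ and $\int|\varphi_1\varphi_2|\,d\mu\le\varepsilon$, where $0<\varepsilon<1$, then
\[
\min_{i=1,2}\mu(|\varphi_i|>\varepsilon^\theta)\le C\varepsilon^\Lambda .
\]
\end{lemma}

\begin{proof}
Put $\theta'=\theta_{1/4}/4$, and define the following subsets of $Q$:
\[
E=\{|\varphi_1\varphi_2|\ge\varepsilon^{1/2}\},\qquad E_i=\{|\varphi_i|>\varepsilon^{\theta'}\}.
\]
Then $\mu(E)\le\varepsilon^{1/2}$ and $E_1\cap E_2\subseteq E$. By \eqref{segment} with $\eta=\varepsilon^{1/4}$, a segment in $Q$ that meets both $E_1$ and $E_2$ has at least half of its length in $E$.

We claim that $\min_i\mu(E_i)\le2\mu(E)$. Suppose not. Apply Theorem \ref{cited}(a) to the density of $\mu$ multiplied by $1_{E_i}-2\cdot1_E$. This gives a log-concave probability measure $\nu$ on a segment in $Q$ with $\nu(E_i)>2\nu(E)$ for $i=1,2$. It is not a point mass, since $E_1\cap E_2\subseteq E$. So $\nu$ is a mixture of uniform laws on nested segments, namely the level sets of its density. Because they are nested, after exchanging the indices if necessary, each of these segments that meets $E_1$ also meets $E_2$. Hence $\nu(E)\ge\nu(E_1)/2$, a contradiction.

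We may thus assume that $\mu(E_1)\le2\varepsilon^{1/2}$. Put $\eta=\varepsilon^{\theta'/2}$. The closed set $F=\{y\in Q:|\varphi_1(y)|\ge\eta\}$ is contained in $E_1$. By \eqref{segment} with $\kappa=1/(2\Lambda)$, every point of $Q$ where $|\varphi_1|>\eta^{\theta_\kappa}$ lies in $F_{2\Lambda}$. Theorem \ref{cited}(b) bounds the measure of this set by $(2\varepsilon^{1/2})^{2\Lambda}$.
\end{proof}

We now add noise to the DPP. For $a>0$ let $b_a$ be the probability density on $(-1,1)$ proportional to $(1-t^2)^{a-1}$. Given $x$, draw $\sigma_1,\dots,\sigma_N$ independently, with densities $(1+x_it)b_a(t)$. Call this conditional law $\mu_a^x$. If $x\sim P_A$, then by \eqref{multi} the law $\mu_a$ of $\sigma$ has density
\begin{equation}\label{mua}
q_A(\sigma)\prod_ib_a(\sigma_i).
\end{equation}
Put $a_0=2+w_0^2$. The next lemma shows that this family joins log-concave measures analytically to the noiseless observation.

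\begin{lemma}\label{beta}
\begin{enumerate}
\item[(a)] For $a\ge a_0$ the density \eqref{mua} is continuous and log-concave on $\R^N$.
\item[(b)] There is a complex neighborhood $\Omega$ of $[0,a_0+1]$, depending only on $\alpha$, with the following property. For all $\varphi\in\cH$ and $x\in\{\pm1\}^N$, the function $g_x(a)=\int\varphi\,d\mu_a^x$ extends holomorphically to $\Omega$, with $|g_x|\le1$ and $g_x(0)=\varphi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{deriv}, the absolute row sums of the Hessian of $\log q_A$ are at most $w_0^2$. Also $(\log b_a)''\le-2(a-1)\le-w_0^2$, and $b_a$ vanishes at $\pm1$.

(b) Under $\mu_a^x$, the $k$th moment of $x_i\sigma_i$ equals the moment of $b_a$ of order $2\lceil k/2\rceil$, which is
\[
m_k(a)=\prod_{0\le j<\lceil k/2\rceil}\frac{2j+1}{2j+1+2a}.
\]
For $\operatorname{Re}a>-1/4$ this is holomorphic. The $j$th factor has modulus at most $(j+2)/(j+1)$, so $|m_k(a)|\le k+1$. Therefore
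\[
\pi_a(\omega)=1+2\operatorname{Re}\sum_{k\ge1}m_k(a)\rho^{-k}e^{-ik\omega}
\]
is jointly continuous in $(a,\omega)$. For real $a\ge0$ it is an average of Poisson kernels of the unit disc at points of $[-1/\rho,1/\rho]$. It is then at least $(\rho-1)/(\rho+1)$. By compactness, $\pi_a>0$ for all $a$ in a complex neighborhood $\Omega$ of $[0,a_0+1]$ contained in $\{\operatorname{Re}a>-1/4\}$.

For $a\in\Omega$, let $\omega_1,\dots,\omega_N$ be independent with density $\pi_a/(2\pi)$ on $[0,2\pi]$, and put $z_j=\rho e^{i\omega_j}$. Then $\E z_j^k=m_k(a)$. If $\varphi$ has Taylor coefficients $c_{\mathbf k}$, it follows that
\[
\sum_{\mathbf k}c_{\mathbf k}\prod_jx_j^{k_j}m_{k_j}(a)=\E\,\varphi(x_1z_1,\dots,x_Nz_N).
\]
The left side is holomorphic in $a$. It equals $g_x(a)$ for $a>0$ and $\varphi(x)$ for $a=0$. The right side has modulus at most $1$.
\end{proof}

\begin{proposition}\label{transfer}
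Let $\Lambda\ge1$, $0<\varepsilon<1$, $A\in\cA$ and $\varphi_1,\varphi_2\in\cH$. If $\int|\varphi_1\varphi_2|\,d\mu_a\le\varepsilon$ for every $a\in[a_0,a_0+1]$, then
\[
\min_{i=1,2}P_A\big(|\varphi_i(x)|>2\varepsilon^\theta\big)\le C\varepsilon^\Lambda .
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{product} with $\Lambda+1$ to each $\mu_a$, and call the resulting exponent $\theta'\le1$. There are an index $i$ and a set $I'\subseteq[a_0,a_0+1]$ of measure at least $1/2$ such that $\mu_a(|\varphi_i|>\varepsilon^{\theta'})\le C\varepsilon^{\Lambda+1}$ for $a\in I'$. By Fubini's theorem and Markov's inequality, all $x$ outside a set of probability $4C\varepsilon^\Lambda$ satisfy
\[
\int_{I'}\mu_a^x\big(|\varphi_i|>\varepsilon^{\theta'}\big)\,da\le\varepsilon/4 .
\]
For such $x$, the integrand is at most $\varepsilon$ on a set of measure at least $1/4$. On that set, the function $g_x$ associated with $\varphi_i$ satisfies $|g_x(a)|\le2\varepsilon^{\theta'}$. Apply Lemma \ref{one} to $g_x/2$ on $[0,a_0+1]$, and evaluate at $a=0$.
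\end{proof}

\subsection{Structure theorem}

Given $A\in\cA$ and $\varepsilon\in(0,1)$, put
\[
\cB=\{B\in\cA:h(A,B)\le\varepsilon\},\qquad f_B=\log(p_B/p_A).
\]

\begin{theorem}\label{structure}
For every $\Lambda\ge1$ there are $C$ and $\theta\in(0,1]$, depending only on $\alpha$ and $\Lambda$, with the following property. For all $N$, $A$ and $\varepsilon$, there are a set $\cT\subseteq\{\pm1\}^N$ and matrices $B_1,\dots,B_k\in\cB$, with $k\le CN^C$, such that every $B\in\cB$ satisfies
\begin{align}
P_B(\cT^c)&\le CN^C\varepsilon^\Lambda,\label{s1}\\
|f_B|&\le CN^C\varepsilon^\theta\quad\text{on }\cT,\label{s2}\\
\Big|f_B-\sum_{j=1}^kc_j(B)f_{B_j}\Big|&\le CN^C\varepsilon^\Lambda\quad\text{on }\cT,\label{s3}
\end{align}
for some coefficients $c(B)\in[-2,2]^k$.
\end{theorem}

\begin{proof}
The proof has four steps.

\medskip\noindent{\bf Step 1}. We show that the entries of $W^B$ and $W^A$ nearly agree, up to signs that do not depend on $x$. Fix $B\in\cB$ and let $S\subseteq[N]$ have at most two elements. Write $\partial_S=\prod_{i\in S}\partial_i$. Differentiating \eqref{multi} gives
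\[
\int|\partial_Sq_A-\partial_Sq_B|\prod_ib_a(\sigma_i)\,d\sigma\le\|p_A-p_B\|_1\le2\varepsilon .
\]
By \eqref{deriv}, the quotient $\partial_Sq_B/q_B$ equals $W^B_{ii}$ for $S=\{i\}$ and $W^B_{ii}W^B_{jj}-(W^B_{ij})^2$ for $S=\{i,j\}$. In particular it is bounded by a constant, so on $Q$
\[
q_A\Big|\frac{\partial_Sq_A}{q_A}-\frac{\partial_Sq_B}{q_B}\Big|\le|\partial_Sq_A-\partial_Sq_B|+C|q_A-q_B| .
\]
Integrating, we find that for every $a>0$
\[
\int|W^B_{ii}-W^A_{ii}|\,d\mu_a\le C\varepsilon,\qquad
\int|W^B_{ij}-W^A_{ij}|\,|W^B_{ij}+W^A_{ij}|\,d\mu_a\le C\varepsilon .
\]
Apply Proposition \ref{transfer} to the two factors in the second integral, each divided by a large constant. For a diagonal entry, apply it with both functions equal to a small multiple of $W^B_{ii}-W^A_{ii}$. We obtain signs $s_{ij}(B)$, with $s_{ii}(B)=1$, such that the matrix $V^B=(s_{ij}(B)W^A_{ij})_{i,j}$ satisfies
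\begin{equation}\label{signs}
P_A\big(\|W^B(x)-V^B(x)\|>CN\varepsilon^\theta\big)\le CN^2\varepsilon^\Lambda .
\end{equation}
The exponent $\theta\le1$ is fixed from now on.

\medskip\noindent{\bf Step 2}. We make the exceptional set independent of $B$. Define the residual
\[
R^B(x)=(I+BD_x)\big(W^B(x)-V^B(x)\big)=B-(I+BD_x)V^B(x).
\]
The last expression shows that each entry of $R^B$ lies in the span of the functions $1$, $W^A_{ij}(x)$ and $x_iW^A_{ij}(x)$. This space has dimension at most $3N^2$ and does not depend on $B$.

Apply Lemma \ref{span} to the family of all entries of all $R^B$, $B\in\cB$. By \eqref{signs}, each selected function has modulus $\lesssim\varepsilon^\theta$ outside a set of probability $\lesssim\varepsilon^\Lambda$. Take the union of these sets. Outside a set of $P_A$-probability $\lesssim\varepsilon^\Lambda$, we then have
\begin{equation}\label{unif}
\sup_{B\in\cB}\|R^B(x)\|\lesssim\varepsilon^\theta,\qquad\sup_{B\in\cB}\|W^B(x)-V^B(x)\|\lesssim\varepsilon^\theta .
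\end{equation}
The second bound follows from the first because $\|(I+BD_x)^{-1}\|\le C$.

\medskip\noindent{\bf Step 3}. We improve the accuracy from $\varepsilon^\theta$ to $\varepsilon^\Lambda$. Let
\[
M^B=(I+D_xB)^{-1}=I-D_xW^B .
\]
Direct multiplication gives $(I+D_xB)(I-D_xV^B)=I+D_xR^B$. With $r=\lceil\Lambda/\theta\rceil$, it follows that
\[
M^B=(I-D_xV^B)\sum_{j=0}^{r-1}(-D_xR^B)^j+M^B(-D_xR^B)^r .
\]
Where \eqref{unif} holds, the last term has norm $\lesssim\varepsilon^\Lambda$. The entries of the first term are polynomials of degree at most $3r$ in the functions $x_i$ and $W^A_{ij}(x)$, with coefficients depending on $B$. Since $s_{NN}(B)=1$, we also have $|M^B_{NN}-M^A_{NN}|\lesssim\varepsilon^\theta$ there.

\medskip\noindent{\bf Step 4}. Let $A(m)$ and $B(m)$ be the leading $m\times m$ submatrices of $A$ and $B$. They describe the laws of $(x_1,\dots,x_m)$, so $h(A(m),B(m))\le\varepsilon$. Apply Steps 1--3 for each $m\le N$, and let $\cT$ be the complement of the union of the exceptional sets. Then $P_A(\cT^c)\lesssim\varepsilon^\Lambda$. By Cramer's rule, with $q_{A(0)}=1$,
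\[
M^{A(m)}_{mm}=\frac{q_{A(m-1)}}{q_{A(m)}}=\frac1{2P_A(x_m\mid x_1,\dots,x_{m-1})}\ge\frac12 .
\]
Consequently
\[
f_B=-\sum_{m=1}^N\log(1+y_m),\qquad y_m=M^{B(m)}_{mm}/M^{A(m)}_{mm}-1,
\]
and $\sum_m|y_m|\le C_1N^{C_1}\varepsilon^\theta$ on $\cT$ for some constant $C_1$. We may assume that this bound is at most $1/2$. Otherwise $1\lesssim\varepsilon^\Lambda$, and the theorem holds with $\cT=\emptyset$. This proves \eqref{s2}, and also $|f_B|\le1$ on $\cT$.

Replace each logarithm by its Taylor polynomial of degree $r$, and then use Step 3. On $\cT$, the function $f_B$ is then within $\lesssim\varepsilon^\Lambda$ of a polynomial $\tilde f_B$ of degree at most $r(3r+1)$ in the functions
\[
x_i,\qquad W^{A(m)}_{ij},\qquad 1/M^{A(m)}_{mm}.
\]
There are at most $3N^3$ of these functions, and they do not depend on $B$. The restrictions of the $\tilde f_B$ to $\cT$ thus form a bounded subset of a space of dimension at most $CN^C$. Lemma \ref{span} selects $B_1,\dots,B_k$ and the coefficients $c(B)$. Replacing $\tilde f_B$ and the $\tilde f_{B_j}$ by $f_B$ and the $f_{B_j}$ costs $\lesssim(1+2k)\varepsilon^\Lambda$. This proves \eqref{s3}.

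Finally, we have shown that $P_A(|f_B|>1)\lesssim\varepsilon^\Lambda$ whenever $h(A,B)\le\varepsilon$. Exchanging $A$ and $B$ gives $P_B(|f_B|>1)\lesssim\varepsilon^\Lambda$. Now \eqref{s1} follows from $P_B(\cT^c)\le eP_A(\cT^c)+P_B(f_B>1)$.
\end{proof}

\section{Gaussian approximation of DPPs}

In this section $u\lesssim v$ means $u\le C(N\log n)^Cv$, and $\Os(v)$ denotes a quantity of norm $\lesssim v$. Constants depend only on $\alpha$. The logarithms are absorbed at the end by decreasing $\gamma$. Both theorems below are trivial when $CN^Cn^{-\gamma}\ge1$, so in their proofs we may assume that $n\ge(C'N)^{C'}$ for a large constant $C'$. In particular, each of the finitely many errors below that are $\lesssim$ a negative power of $n$ may be taken to be small.

Let $A$ be the true parameter. Let $X_1,\dots,X_m$ be the observations in $\cP_m$, and let $Y=2\sqrt m\sqrt{p_A}+\xi$ be the observation in $\cG_m$. The log-likelihood ratios against $A$ are
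\[
\ell_m(B)=\sum_{i=1}^mf_B(X_i),\qquad
\tilde\ell_m(B)=\langle\xi,w_B\rangle-\tfrac12|w_B|^2,
\]
where $w_B=2\sqrt m(\sqrt{p_B}-\sqrt{p_A})$. We first localize their maximizers.

The derivative of $\log p_B(x)$ in a direction $H$ is $\Tr((I+D_xB)^{-1}D_xH)$, which has modulus at most $CN\|H\|$. Since $\cA$ is convex, a volume bound gives a finite set $\Net\subseteq\cA$ and a measurable rounding map $B\mapsto B^\circ\in\Net$ with
\begin{equation}\label{net}
\log|\Net|\le CN^3\log n,\qquad
\max_x\Big|\log\frac{p_B(x)}{p_{B^\circ}(x)}\Big|+h(B,B^\circ)\le2^{-N}n^{-3}.
\end{equation}
From now on
\[
\varepsilon^2=C_0N^3\log n/n,
\]
where $C_0$ is a large constant. Thus $\varepsilon\lesssim n^{-1/2}$.

\begin{lemma}\label{local}
Let $n\ge8$ and $n/3\le m\le n$, and let $\ell$ be $\ell_m$ or $\tilde\ell_m$. With probability at least $1-2/n$, we have $|\ell(B)-\ell(B^\circ)|\le1/n$ for all $B\in\cA$, and every $B$ with $\ell(B)\ge0$ satisfies $h(A,B^\circ)\le\varepsilon$.
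\end{lemma}

\begin{proof}
Outside an event of probability $1/n$ we have $|\xi|^2\le n2^N$, and then the first assertion follows from \eqref{net}. In both experiments $\E e^{\ell(B)/2}\le e^{-mh(A,B)^2/2}$. So the probability that some $B\in\Net$ with $h(A,B)>\varepsilon$ has $\ell(B)\ge-1$ is at most $|\Net|e^{1/2-n\varepsilon^2/6}\le1/n$.
\end{proof}

\subsection{Asymptotic equivalence}

\begin{theorem}\label{main}
For every $\alpha\in(0,1/2)$ there are $C,\gamma>0$ such that, for all $N$ and $n$,
\[
\Delta(\cP_n,\cG_n)\le CN^Cn^{-\gamma}.
\]
\end{theorem}

\begin{proof}
In Steps 1--3 we fix a center $A\in\cA$ and a sample size $m\le n$, and we compare $\cP_m$ with $\cG_m$ on the ball $\cB$ of radius $\varepsilon$ around $A$. Step 4 removes the restriction to a ball.

\medskip\noindent{\bf Step 1}. Apply Theorem \ref{structure} with $\Lambda=4$, taking $c(A)=0$. Put
\[
F=(f_{B_1},\dots,f_{B_k})^T1_\cT,\qquad g_B=c(B)\cdot F,\qquad\Gamma=\E_AFF^T,\qquad\delta=n^{-\theta/2}.
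\]
Note that $n\varepsilon^4\le n\varepsilon^{2+\theta}\lesssim\delta$ and $\sqrt n\,\varepsilon^{1+\theta}\lesssim\delta$.

On $\cT$ we have $|f_B|\le1$, hence $|f_B|\le3|e^{f_B/2}-1|$. This gives $\E_Af_B^21_\cT\le9\varepsilon^2$. Also $\E_A(e^{f_B}-1)1_\cT=P_B(\cT)-P_A(\cT)=\Os(\varepsilon^4)$. Therefore
\begin{equation}\label{F}
\max_x|F(x)|\lesssim\varepsilon^\theta,\qquad\E_A|F|^2\lesssim\varepsilon^2,\qquad|\E_AF|\lesssim\varepsilon^2 .
\end{equation}
We use \eqref{s1} off $\cT$, and \eqref{s2}, \eqref{s3} on $\cT$. Together with $|2(e^{t/2}-1)-t|\le t^2$ for $|t|\le1$, these give
\begin{align}
\|p_B-p_Ae^{g_B}\|_1&\lesssim\varepsilon^4,\label{expfam}\\
\big|2(\sqrt{p_B}-\sqrt{p_A})-\sqrt{p_A}\,g_B\big|&\lesssim\varepsilon^{1+\theta}.\label{lin}
\end{align}

\medskip\noindent{\bf Step 2}. We reduce both experiments to $\R^k$. Let $\zeta\sim\cN(0,I_k)$ be independent of the data, and put
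\[
\tau=\delta^{1/4},\qquad S=\sum_{i=1}^m\big(F(X_i)-\E_AF\big).
\]
Write $c=c(B)$. By \eqref{expfam}, $P_B^{\otimes m}$ is within $\Os(\delta)$ in $\|\cdot\|_1$ of the measure
\[
\exp(c\cdot S+m\E_Ag_B)\,P_A^{\otimes m}.
\]
Adjoin $\zeta$ to the observation and replace $S$ by $S+\tau\zeta$ in this density. The additional error is $\Os(\tau)$, because $\E|e^{\tau c\cdot\zeta}-1|\lesssim\tau$. By Lemma \ref{suff}, on $\cB$ the experiment $\cP_m$ is within distance $\Os(\tau)$ of the observation of $S+\tau\zeta$.

For $\cG_m$, put
\[
v_j=\sqrt m\sqrt{p_A}\,F_j,\qquad v_B=\sum_jc_j(B)v_j,\qquad Y'=Y-2\sqrt m\sqrt{p_A},\qquad\tilde S_j=\langle Y',v_j\rangle .
\]
Under the parameter $B$ we have $Y'\sim\cN(w_B,I)$. By \eqref{lin},
\begin{equation}\label{wv}
|w_B-v_B|\lesssim\delta ,
\end{equation}
so this law is within $\Os(\delta)$ in total variation of $\cN(v_B,I)$. The latter has density $\exp(c\cdot\tilde S-\frac m2c^T\Gamma c)$ with respect to $\cN(0,I)$. As before, on $\cB$ the experiment $\cG_m$ is within distance $\Os(\tau)$ of the observation of $\tilde S+\tau\zeta$. The law of this statistic is within $\Os(\delta)$ of $\cN(m\Gamma c,\,m\Gamma+\tau^2I)$.

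\medskip\noindent{\bf Step 3}. We compare the two statistics by Lindeberg's method. Let $U=F(X)-\E_AF$ with $X\sim P_B$, and let $\tilde U\sim\cN(\Gamma c,\Gamma)$. From \eqref{F} and \eqref{expfam},
\begin{gather*}
\E U=\E_A[(e^{g_B}-1)F]+\Os(\varepsilon^4)=\Gamma c+\Os(\varepsilon^{2+\theta}),\\
\E UU^T=\Gamma+\Os(\varepsilon^{2+\theta}),\qquad\E\tilde U\tilde U^T=\Gamma+\Os(\varepsilon^4),\qquad
\E|U|^3+\E|\tilde U|^3\lesssim\varepsilon^{2+\theta}.
\end{gather*}
For any Borel set $E\subseteq\R^k$, the derivatives of orders $1,2,3$ of $s\mapsto\PP(s+\tau\zeta\in E)$ have norm at most $C\tau^{-3}$. Replace the summands of $S$ one at a time by independent copies of $\tilde U$, using Taylor's formula at each replacement. This gives
\begin{equation}\label{tv}
d_{TV}\big(S+\tau\zeta,\ \tilde S+\tau\zeta\big)\lesssim m\varepsilon^{2+\theta}\tau^{-3}+\delta\lesssim\tau
\end{equation}
under every $B\in\cB$. Hence the restrictions of $\cP_m$ and $\cG_m$ to $\cB$ are at Le Cam distance $\lesssim\tau$, uniformly in the center $A$.

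\medskip\noindent{\bf Step 4}. Write $n=n_1+n_2$ with $n_1,n_2\ge n/3$. By Lemma \ref{local}, each of the experiments $\cP_{n_1}$ and $\cG_{n_2}$ has an estimator with values in $\Net$ that is within $\varepsilon$ of the true parameter with probability at least $1-2/n$.

In a product experiment, compute this estimator from one factor. Then apply to the other factor the local Markov kernel centered at the estimate. The factors are independent, so
\[
\Delta(\cP_{n_1}\otimes\cP_{n_2},\,\cP_{n_1}\otimes\cG_{n_2})\lesssim\tau,\qquad
\Delta(\cP_{n_1}\otimes\cG_{n_2},\,\cG_{n_1}\otimes\cG_{n_2})\lesssim\tau .
\]
Finally, $\cG_{n_1}\otimes\cG_{n_2}$ is equivalent to $\cG_n$, because $(\sqrt{n_1}Y_1+\sqrt{n_2}Y_2)/\sqrt n$ is sufficient. Since $\tau=n^{-\theta/8}$, the theorem follows.
\end{proof}

\subsection{Berry--Esseen theorem}

Theorem \ref{main} gives every estimator some Gaussian counterpart. For the maximum likelihood estimator we can give one explicitly. For a nonempty closed set $\cC\subseteq\cA$, take any measurable choices
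\[
\hat A_n\in\operatorname*{arg\,max}_{B\in\cC}\sum_{i=1}^n\log p_B(X_i),\qquad
\tilde A_n\in\operatorname*{arg\,min}_{B\in\cC}\big|Y-2\sqrt n\sqrt{p_B}\big| .
\]
The set $\cC$ may be all of $\cA$, or it may impose a block structure or any other closed constraint.

\begin{theorem}\label{BE}
For every $\alpha\in(0,1/2)$ there are $C,\gamma>0$ with the following property. Put $\eta_n=CN^Cn^{-\gamma}$. For every true parameter $A\in\cA$ there is a coupling of $(X_1,\dots,X_n)$ and $Y$ such that, for each closed $\cC\subseteq\cA$ containing $A$, with probability at least $1-\eta_n$,
\[
\sqrt n\,h(\hat A_n,\tilde A_n)\le\eta_n
\qquad\text{and}\qquad
\Big|\max_\cC\ell_n-\max_\cC\tilde\ell_n\Big|\le\eta_n .
\]
\end{theorem}

On this event, the corresponding marginal kernels satisfy $\sqrt n\,|\det\hat K_J-\det\tilde K_J|\le\eta_n$ for all $J\subseteq[N]$ at once. The statement needs no alignment of signs with the unknown kernel.

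\begin{proof}
We keep the notation of the previous proof, with $m=n$ and with the ball centered at the true parameter. Thus $Y'=\xi$.

\medskip\noindent{\bf Step 1}. We couple the likelihoods. Apply \eqref{tv} with $B=A$, take a maximal coupling of the two noisy statistics, and extend it to the data by conditional distributions. Markov's inequality for the two noise vectors shows that $|S-\tilde S|\le\sqrt\tau$ outside an event of probability $\lesssim\sqrt\tau$. All $X_i$ lie in $\cT$ outside an event of probability $\lesssim\delta$.

Put $\Psi(v)=\langle\xi,v\rangle-\frac12|v|^2$, so that $\Psi(v_B)=c\cdot\tilde S-\frac n2c^T\Gamma c$. By \eqref{expfam} we have $\E_Ae^{g_B}=1+\Os(\varepsilon^4)$. Expanding the exponential and using \eqref{F} gives $n\E_Ag_B=-\frac n2c^T\Gamma c+\Os(\delta)$. Hence, outside the two exceptional events, \eqref{s3} yields
\[
\ell_n(B)=c\cdot S+n\E_Ag_B+\Os(\delta)=\Psi(v_B)+\Os(\sqrt\tau)\qquad\text{for all }B\in\cB .
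\]
Next, \eqref{wv} and $|w_B|\lesssim1$ give $\tilde\ell_n(B)=\Psi(v_B)+\langle\xi,w_B-v_B\rangle+\Os(\delta)$. By \eqref{net} and a Gaussian union bound, the inner product is $\Os(\delta)$ for all $B\in\Net\cap\cB$, outside an event of probability $1/n$.

Consider the deterministic finite set
\[
\mathcal V=\{v_{B^\circ}:\ B\in\cC,\ B^\circ\in\cB\}.
\]
Since $A\in\cC$, both maximized log-likelihood ratios are nonnegative. We combine the estimates above with Lemma \ref{local}. There is a deterministic $\eta>0$ with $\eta\lesssim\sqrt\tau$ such that, outside an event of probability $\lesssim\sqrt\tau$, the following two statements hold. First, $\max_\cC\ell_n$ and $\max_\cC\tilde\ell_n$ are both within $\eta$ of $\max_{\mathcal V}\Psi$. Second, $v_{\hat A_n^\circ}$ and $v_{\tilde A_n^\circ}$ both belong to
\[
\mathcal V_\eta=\{v\in\mathcal V:\Psi(v)\ge\max\nolimits_{\mathcal V}\Psi-\eta\}.
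\]
The first statement gives the assertion about likelihood ratios.

\medskip\noindent{\bf Step 2}. We bound the diameter of $\mathcal V_\eta$. The function
\[
\Phi(z)=\max_{v\in\mathcal V}\big(\langle z,v\rangle-\tfrac12|v|^2\big)
\]
is Lipschitz with constant $L=\max_{\mathcal V}|v|\lesssim1$. For $v,v'\in\mathcal V_\eta$, a unit vector $u$ and $t>0$,
\[
t\langle u,v-v'\rangle\le\Phi(\xi+tu)+\Phi(\xi-tu)-2\Phi(\xi)+2\eta .
\]
By Gaussian integration by parts, the second derivative of $t\mapsto\E\Phi(\xi+tu)$ has modulus at most $L$. The expected width of $\mathcal V_\eta$ in the direction $u$ is therefore at most $Lt+2\eta/t$.

Take $t=\sqrt\eta$, and sum over an orthonormal basis of the span of $v_1,\dots,v_k$. We obtain $\E\operatorname{diam}\mathcal V_\eta\le k(L+2)\sqrt\eta\lesssim\tau^{1/4}$. So the diameter is at most $\tau^{1/8}$ outside an event of probability $\lesssim\tau^{1/8}$. Since $2\sqrt n\,h(B,B')=|w_B-w_{B'}|$, the bounds \eqref{wv} and \eqref{net} now give $\sqrt n\,h(\hat A_n,\tilde A_n)\lesssim\tau^{1/8}$.
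\end{proof}

\section{Cyclic block kernel}

One might hope for a bound $CN^Cn^{-1/2}$ or $CN^Cn^{-1/4}$ in Theorem \ref{main}, with only $C$ depending on $\alpha$. We show that this is false. The example has a sign that can be seen only through one rare configuration.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ such that the following holds for $0<\alpha\le1/8$ and $n\ge6400$.
\begin{enumerate}
\item[(a)] If $N\ge C\log n$, then $\Delta(\cP_n,\cG)\ge cn^{-12\alpha}$ for every Gaussian shift experiment $\cG=(\cN(m_A,I))_{A\in\cA}$, whatever its dimension and its means $m_A$.
\item[(b)] If $N\ge Cn^{24\alpha}\log n$, then $\Delta(\cP_n,\cG_n)\ge1/2$.
\end{enumerate}
In particular, for these $\alpha$ the exponent in Theorem \ref{main} satisfies $\gamma\le12\alpha$.
\end{theorem}

\begin{proof}
\noindent{\bf Step 1}. We construct two blocks of even size $l\ge4$. Let $H$ be the skew-symmetric matrix supported on the $l$-cycle with $H_{i,i+1}=1$ for $i<l$ and $H_{l,1}\in\{\pm1\}$. Let $D$ be diagonal with entries $(-1)^i$, and put
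\[
t=8\alpha\le1,\qquad T=tI+H,\qquad A=D(I-T)(I+T)^{-1}.
\]
Since $T^T=DTD$, the matrix $A$ is symmetric. The matrix $T$ is normal, with eigenvalues $t+iy$ where $|y|\le2$. Hence
\[
\|A\|^2\le1-\frac{4t}{(1+t)^2+4}\le1-4\alpha\le(1-2\alpha)^2 .
\]
We have $q_A(x)=\det\big(I+T+D_xD(I-T)\big)/\det(I+T)$. Row $i$ of the matrix in the numerator is twice row $i$ of $I$ if $x_i=(-1)^i$, and twice row $i$ of $T$ otherwise. Thus
\[
p_A(x)=\frac{\det T_J}{\det(I+T)},\qquad J=\{i:x_i\ne(-1)^i\}.
\]
A proper subset of the cycle induces a union of paths, so its minor does not depend on the sign of $H_{l,1}$. The two laws therefore agree conditionally on $J\ne[l]$.

In the expansion of $\det(sI+H)$, the matchings of the cycle contribute $\lambda_s^l+\lambda_s^{-l}$, where $\log\lambda_s=\operatorname{arsinh}(s/2)$. The two full cycles together contribute $\pm2$. Label the two laws $P_+$ and $P_-$ by this last sign. They give the event $J=[l]$ the probabilities
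\[
\pi_\pm=\frac{\lambda_t^l+\lambda_t^{-l}\pm2}{\lambda_{1+t}^l+\lambda_{1+t}^{-l}\pm2}.
\]
Put $\beta=\log(\lambda_{1+t}/\lambda_t)$. Then $1/3\le\beta\le1/2$ and $\frac14e^{-\beta l}\le\pi_+\le4e^{-\beta l}$. Also $\log\lambda_t\le4\alpha$.

Let $l$ be the least even integer with $ne^{-\beta l}\le1/1600$. Then $4\le l\le3\log n+C$, and
\begin{equation}\label{rare}
c\le n\pi_+\le\frac1{400},\qquad
\delta:=1-\frac{\pi_-}{\pi_+}=\frac{4(1-\pi_-)}{\lambda_t^l+\lambda_t^{-l}+2}\ge\frac{\lambda_t^{-l}}2\ge cn^{-12\alpha}.
\end{equation}
In the next two steps, any unused items are given a zero block in $A$. Restricting the parameter set can only decrease the Le Cam distance.

\medskip\noindent{\bf Step 2}. We prove (a) using one block. Put $w=1+\delta/2$ and
\[
d_\pm=\sup_{0\le\psi\le1}\big(P_\pm^{\otimes n}\psi-wP_\mp^{\otimes n}\psi\big).
\]
For a pair of Gaussian shifts, the two corresponding quantities are equal by symmetry. Each differs from $d_\pm$ by at most $(1+w)\Delta(\cP_n,\cG)$. So $d_+-d_-\le5\Delta(\cP_n,\cG)$.

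The likelihood ratio of $P_-^{\otimes n}$ to $P_+^{\otimes n}$ is at most
\[
\Big(\frac{1-\pi_-}{1-\pi_+}\Big)^n\le e^{2n\pi_+\delta}\le1+\frac\delta{100}<w .
\]
Thus $d_-=0$. Let $E$ be the event that exactly one observation has $J=[l]$. Then $P_+^{\otimes n}(E)\ge n\pi_+/2$, and on $E$ the likelihood ratio is at most $(1-\delta)(1+\delta/100)$. Taking $\psi=1_E$ gives $d_+\ge n\pi_+\delta/8$. Now (a) follows from \eqref{rare}. Taking $N$ of order $\log n$ and letting $n\to\infty$ gives $\gamma\le12\alpha$.

\medskip\noindent{\bf Step 3}. We prove (b). Put $g=\delta\sqrt{n\pi_+}/40$, and use $M=\lceil3/g^2\rceil$ diagonal blocks. By \eqref{rare}, they occupy at most $Cn^{24\alpha}\log n$ items. Give the blocks independent uniform signs. Consider the task of guessing at least $M(\frac12+\frac32g)$ of the signs correctly.

In $\cP_n$ the signs are independent under the posterior, so it is optimal to guess each one by its posterior mode. These guesses are correct independently of each other, each with probability
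\[
\tfrac12+\tfrac12d_{TV}(P_+^{\otimes n},P_-^{\otimes n})\le\tfrac12+\tfrac12n\pi_+\delta\le\tfrac12+g .
\]
By Hoeffding's inequality, the success probability is at most $e^{-3/2}<1/4$.

For $\cG_n$, write the square roots of the two mass functions of one block as $u\pm v$. Then $u\perp v$ and $|u|^2+|v|^2=1$. Since the laws agree conditionally on $J\ne[l]$,
\[
\delta^2\pi_+/16\le|v|^2\le\delta^2\pi_+/2 .
\]
Hence $M|v|^2\le3200/n\le1/2$, and so $|u|^{M-1}\ge1/2$.

For each block $j$, form the tensor product with factor $v/|v|$ in block $j$, factor $u/|u|$ in the other blocks, and the constant unit vector on the unused items. These $M$ vectors are orthonormal. The inner product of $Y$ with the $j$th vector is normal with variance $1$. Its mean has the sign of block $j$ and has modulus $2\sqrt n|v||u|^{M-1}\ge10g$. Since $10g\le1$, guessing by the sign of this inner product is correct with probability at least $\frac12+2g$, independently over $j$. By Hoeffding's inequality, the success probability exceeds $3/4$. The two optimal success probabilities differ by at most $\Delta(\cP_n,\cG_n)$, which proves (b).
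\end{proof}

\section{Conclusion}

For real symmetric marginal kernels with spectrum in $[\alpha,1-\alpha]$ and fixed $\alpha$, inference for a DPP reduces to inference in a Gaussian shift experiment once the sample size is polynomial in the number of items. This includes reducible kernels and kernels with exponentially small Fisher information. The degree of the polynomial must grow at least like $1/\alpha$, so the spectral restriction is essential.

We have not determined the best exponents. Our proof gives some $\gamma(\alpha)>0$, and we do not know whether the order $\alpha$ in Theorem \ref{lower} is attained. Theorem \ref{BE} concerns maximization within the spectral class and makes no claim about the unconstrained estimator. The Markov kernels in Theorem \ref{main} are not claimed to be efficiently computable. Finally, Step 1 of Theorem \ref{structure} factors a difference of two squares. This uses the real symmetry of the kernel, and complex Hermitian kernels would need a different argument.

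\end{document}
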